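# Exact exponents for sound model checking on random Kripke structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lopuhaä-Zwakenberg proposed random Kripke structures with $n$ states and average degree $c\log n$ as a model of large transition systems. The limit laws for this model predict the verdict of a model checker without inspecting any transition. We determine how much of this saving remains when the verdict must be correct on every input.

We consider the model with one initial state and $c>1/\varrho_{\min}$, where $\varrho_{\min}$ is the least probability of a state label. A checker pays for each state whose successors it requests. For every fixed formula of the modal μ-calculus, the optimal expected cost is $n^{\kappa+o(1)}$ with
$$\kappa\in\{0,\tfrac12,\tfrac35,\tfrac23,\tfrac34,\tfrac45,\dots,1\}.$$
The possible exponents are thus the numbers $1-1/k$, their limit $1$, and the single exception $3/5$. CTL formulas in one atomic proposition attain all of them, while LTL formulas attain only $0$ and $1/2$.

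## 1 Introduction

**Limit laws.** The random Kripke structure $\mathbb K^1$ of [1] has $n$ independently labeled states, one initial state, and independent transitions of probability $c\log n/n$. It is shown there that LTL obeys a convergence law, and that CTL does so when $c>1/\varrho_{\min}$. In both cases the label of the initial state determines the truth of a formula, with probability tending to 1.

**Sound model checking.** A model checker cannot simply output this prediction, because its purpose is to detect the exceptional system. It must explore until what it has seen settles the formula. The conclusion of [1] proposes studying the average-case complexity of model checking on this model. We take up the following form of the problem.

**Question.** *How many states of a random Kripke structure must an always-correct model checker explore?*

**Existing work.** Limit laws for constant transition probability appear in [2]. The complexity results of [1,2] concern computing limit probabilities, rather than checking a given structure. Average-case first-order model checking is studied in [3], and random sampling of lassos in [4]. Truth in all completions of a partial state space is the thorough semantics of Bruns and Godefroid [5].

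The closest lower bounds come from property testing with access to outgoing edges only. There the exponent $1-1/k$ governs the detection of a fixed subgraph with $k$ source components [6,7]. Finding cycles and testing acyclicity are hard on specially designed distributions [8,9]. These results concern particular graph properties. We know of no earlier classification for a temporal logic. We borrow from [8] the idea of controlling ancestors through collisions. Pumping was used to prove complexity gaps in distributed computing by Chang and Pettie [10].

**Contributions.** Let
$$\mathcal X=\{1-\tfrac1k: k\ge1\}\cup\{\tfrac35,1\}.$$

**Theorem 1 (Theorems 2, 3, 4 paraphrased).** *Let $c>1/\varrho_{\min}$. For every fixed μ-calculus formula there is a $\kappa\in\mathcal X$ such that the optimal expected cost on $\mathbb K^1$ of an always-correct checker using successor queries is $n^{\kappa+o(1)}$. Every $\kappa\in\mathcal X$ occurs for CTL. Only $0$ and $1/2$ occur for LTL.*

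The lower bounds allow unlimited computation and queries to arbitrary states. The upper bounds query only states already reached from the initial state.

The exponent $3/5$ belongs to the formula $\mathsf{EX\,EG}(a\wedge\mathsf{EX\,EG}\neg a)$. Roughly, $q$ queries produce $q^2/n$ collisions. They can therefore give a state $hq^2/n$ known ancestors within distance $h$, so closing a cycle of length $h$ requires $hq^3\ge n^2$. A witness for the formula needs one collision for each state of its cycle, so $h\le q^2/n$. Together these give $q\ge n^{3/5}$.

Where the main text gives only a sketch, the appendix contains the complete proof.

## 2 Random Kripke structures and checkers

Let $A$ be a finite nonempty set of atomic propositions and $\Sigma=2^A$. Our Kripke structures (KSs) are finite. They have a labeling $\ell$ with values in $\Sigma$, one initial state $\iota$, and a transition out of every state. Formulas are evaluated at $\iota$, and an LTL formula must hold on all paths from $\iota$. LTL, CTL and CTL\* translate into the μ-calculus [11].

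**Definition 1 ([1]).** Fix $p_a\in(0,1)$ for $a\in A$, and let $p=c\log n/n$. The random digraph $\mathbb D$ has states $1,\dots,n$. Each state satisfies each $a$ with probability $p_a$, each transition (loops included) exists with probability $p$, and $\iota$ is uniform, all independently. The structure $\mathbb K^1$ is $\mathbb D$ conditioned on being a KS.

Let $\varrho_S$ be the probability of label $S$, and $V_S$ the set of states with that label. **Throughout, we assume $c>1/\varrho_{\min}$**, where $\varrho_{\min}=\min_S\varrho_S$. We write a.a.s. for "with probability tending to 1", and $\tilde O$ hides powers of $\log n$.

By Chernoff's bound, outside an event of probability $n^{-\omega(1)}$, all out-degrees are at most $\log^2n$ and the labels are *typical*: $\big||V_S|-\varrho_Sn\big|\le n^{2/3}$ for all $S$. There is a $\delta>0$ such that, for each fixed $N$,
$$\mathbb P\big(\mathrm{Bin}((\varrho_S+o(1))n,p)<N\big)=n^{-c\varrho_S+o(1)}=o(n^{-1-\delta}).\tag{1}$$
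So a.a.s. every state has at least $N$ successors of each label. In particular we may compute in $\mathbb D$, since the conditioning changes probabilities by $o(1)$ and raises expectations by a factor of at most $1+o(1)$.

**Definition 2.** A *checker* is a possibly randomized algorithm that receives $n$, $\iota$ and all labels. It may *query* any state to obtain its set of successors. It is *sound* for $\varphi$ if it always decides $\varphi$ correctly, on every KS. Its *cost* is one plus its number of queries. Let $T_\varphi(n)$ be the least expected cost of a sound checker on $\mathbb K^1$. We say that $\varphi$ *has exponent* $\kappa$ if $T_\varphi(n)=n^{\kappa+o(1)}$.

The transitions revealed so far form the *explored graph* $G$. The part of $G$ reachable from $\iota$ is the *view* $H$. Unqueried states of $H$ are *frontier states*, and states of in-degree at least 2 in $H$ are *joins*. A *completion* is a KS consistent with the input and all answers so far. A sound checker can stop only when all completions agree on $\varphi$.

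Paths and cycles are directed, and paths may repeat states. *Connected* and *tree* refer to the underlying undirected multigraph. A *source* has in-degree 0. The *excess* of a digraph $F$ is
$$\mathrm{ex}(F)=\sum_v\max(\deg^-_F(v)-1,0).$$
A tree with $s$ sources has excess $s-1$. A path $v_0\to\dots\to v_m$ *reads* the word $\ell(v_1)\cdots\ell(v_m)$. For $e\in\Sigma^+$, an *$e^+$-path* reads $e^t$ for some $t\ge1$.

## 3 Exploring a random Kripke structure

### 3.1 What a checker cannot find

**Definition 3.** The view $H$ is *$(k,N)$-sparse* if the following hold.

- **(V1)** Every queried state has at least $N$ successors of each label. At least $N$ states of each label are unqueried and outside $H$.
- **(V2)** Every connected subgraph of $H$ with at most $N$ states is a tree with at most $k$ sources. If it contains $\iota$, then $\iota$ is its only source.

**Lemma 1.** *Fix $k,N\ge1$ and $0<\varepsilon<1/5$. Stop any checker after at most $q$ queries.*

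1. *If $q\le n^{1-1/(k+1)-\varepsilon}$, then a.a.s. $H$ is $(k,N)$-sparse.*
2. *If $q\le n^{3/5-\varepsilon}$, then a.a.s. $\mathrm{ex}(H)\le n^{1/5-\varepsilon}$ and every cycle of $H$ is longer than $n^{1/5}$.*

*Proof (sketch).* Every answer is a fresh random set. So the expected number of copies of a subgraph loses a factor $q/n$ for each source, however the queries are chosen. For part 2, small excess limits the number of nearby ancestors that a query can hit. ∎

We will describe completions by giving the transitions of the frontier states and of a fixed finite gadget. By (V1), for large $N$ the gadget fits on unqueried states outside $H$. All other unqueried states receive a loop.

### 3.2 What a checker can find

A state is *seen* if it is $\iota$ or a successor of a queried state. Our checkers query only seen states. The previously unseen successors revealed by a query are the *children* of the queried state. A query is *good* if it reveals at least two children of each label and at most $\log^2 n$ successors.

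Our checkers follow a *plan* of at most $q\le n^{1-\Omega(1)}$ queries, with boundedly many calls to the routines below. If the labels are atypical, a query is not good, or a routine fails, the checker abandons the plan and queries all reachable states.

In Lemmas 2–4, words and trees are fixed. "Finds" means that the probability of failing while all queries are good is $n^{-\omega(1)}$. Only $o(n)$ states are seen during a plan, so by (1) it is abandoned with probability $O(qn^{-1-\delta})$. The expected cost is therefore $O(q)$.

**Lemma 2 (merging).** *Given $e\in\Sigma^+$ and $m\le n^{1/4}$ seen states, $\tilde O(\sqrt{mn})$ queries find $e^+$-paths of length $O(\log^2n)$ from all of them to one common state.*

**Lemma 3 (hubs).** *Let $(q,h)$ be $(n^{1/2},n^{1/2})$ or $(n^{3/5},n^{1/5})$, and let $e\in\Sigma^+$. Then $\tilde O(q)$ queries find a state $z_e$ with the following property. At any later time, given a seen state $u$, a further $\tilde O(q)$ queries find an $e^+$-path of length $O(h)$ from $u$ to $z_e$.*

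A *knot* is a $\Sigma$-labeled tree $Q$ with at least one transition, together with a word $e_s\in\Sigma^+$ ending in $\ell(s)$ for each source $s$. Homomorphisms are required to preserve labels.

**Lemma 4 (knots).** *Let $k\ge2$. Given a knot $Q$ with at most $k$ sources and a seen state $u_s$ for each source, $\tilde O(n^{1-1/k})$ queries find a homomorphism $g:Q\to G$ and $e_s^+$-paths of length $O(\log n)$ from each $u_s$ to $g(s)$.*

*Proof of Lemmas 2–4 (sketch).* From any seen state, $O(\log n)$ queries give an $e^+$-path to a uniformly random state of the appropriate label. Birthday collisions between such paths merge states in pairs. Merging $m$ paths of length $h$ gives a target of size $mh$ close to one hub. Lemma 4 follows from Janson's inequality. ∎

## 4 Behaviour under LTL

As in [1], $\varphi$ is an *$S$-tautology* if every infinite word starting with $S$ satisfies it. A *bad prefix* is a finite word that has no infinite extension satisfying $\varphi$.

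**Theorem 2.** *Let $c>1/\varrho_{\min}$. An LTL formula has exponent $0$ if, for every $S\in\Sigma$, it is an $S$-tautology or has a bad prefix starting with $S$. Otherwise it has exponent $1/2$.*

*Proof.* LTL formulas define ω-regular languages [12]. Such a language has finitely many residuals, and each nonempty residual contains an ultimately periodic word.

Let $S=\ell(\iota)$. An $S$-tautology needs no queries, and a bad prefix can be followed with $O(1)$ good queries. In the remaining case some word $Swe^\omega$ violates $\varphi$. Follow $w$ from $\iota$, then use Lemma 3 to go to $z_e$ and from $z_e$ to itself. This refutes $\varphi$ with $\tilde O(\sqrt n)$ queries.

For the lower bound, condition on a label $S$ of this last kind. We have just seen that $\varphi$ is then a.a.s. false. After at most $n^{1/2-\varepsilon}$ queries the view is a.a.s. $(1,N)$-sparse, hence a tree directed away from $\iota$. The label sequence of each path from $\iota$ to the frontier extends to a word satisfying $\varphi$, and a fixed finite set of lassos supplies all these extensions. Give each frontier state one transition into a suitable lasso. This completion satisfies $\varphi$, so a sound checker cannot have stopped. ∎

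**Example 1.** The formula $\mathsf Ga$ has exponent $0$, and $\mathsf{GF}a$ has exponent $1/2$.

## 5 Behaviour under CTL

Fix $a\in A$. Write $b$ for $\neg a$, and $\langle\alpha\rangle\chi$ for $\mathsf{EX}(\alpha\wedge\chi)$. For $k\ge3$ and $1\le j\le k$, put
$$\beta_j=a\wedge\mathsf{AX}b\wedge(\mathsf{AX})^jb\wedge(\mathsf{AX})^{j+1}a,\qquad \chi_j=\mathsf{EX\,E}(a\,\mathsf U\,\beta_j),$$
$$\varphi_k=\mathsf{EF}\Big(b\wedge\mathsf{EX}a\wedge\mathsf{EX}b\wedge\bigwedge_{j=1}^k\neg\chi_j\Big)\ \vee\ \bigvee_{j=1}^k\mathsf{EF}\big(b\wedge\langle a\rangle^j\langle b\rangle\chi_j\big).$$

**Theorem 3.** *Let $c>1/\varrho_{\min}$. The following CTL formulas have the stated exponents.*

| Formula | Exponent |
|---|---|
| $\mathsf{EX}a$ | $0$ |
| $\mathsf{EX\,EG}a$ | $1/2$ |
| $\mathsf{EX\,EG}(a\wedge\mathsf{EX\,EG}b)$ | $3/5$ |
| $\varphi_k$, for $k\ge3$ | $1-1/k$ |
| $\mathsf{AG\,EX}a$ | $1$ |

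*Proof.* The first formula needs one query. The last is a.a.s. true by (1), and the plans below show that the other three are too. For the lower bounds it therefore suffices to find, a.a.s., a completion in which the formula fails. Fix labels $S\ni a$ and $S'\not\ni a$, and take $N$ large.

We first make an observation. In a $(k,N)$-sparse view, fewer than $k$ successors of any state are joins, since otherwise a small connected subgraph would have excess at least $k$. So every queried state of $H$ has an $a$-successor of in-degree 1. Following such successors from $\iota$, or from a $b$-state, never repeats a state. It therefore ends at a frontier state. We call this a *private path*.

*Exponent $1$.* After at most $n^{1-\varepsilon}$ queries the view is a.a.s. $(k,N)$-sparse for a suitable fixed $k$, so it has a frontier state. Give every frontier state a single $b$-successor. The upper bound is trivial.

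*Exponent $1/2$.* Lemma 3 gives $S^+$-paths from $\iota$ to $z_S$ and from $z_S$ to itself. Conversely, a $(1,N)$-sparse view has no cycle. Sending every frontier state to a $b$-state with only a loop makes the formula false.

*Exponent $3/5$.* Use Lemma 3 with $h=n^{1/5}$ to find $S^+$-paths from $\iota$ to $z_S$ and from $z_S$ to itself. Merge their $O(n^{1/5})$ states along $S'$ by Lemma 2. Continue to $z_{S'}$, and from $z_{S'}$ to itself. This certifies the formula with $\tilde O(n^{3/5})$ queries.

Conversely, send every frontier state to an $a$-state with only a loop. Suppose this completion satisfies the formula. Then $H$ contains a cycle of $a$-states, say of length $r$, each of which has a successor starting an infinite $b$-path in $H$. Let $F$ consist of the cycle, these transitions and these paths. All out-degrees in $F$ are at least 1, and $r$ of them are at least 2. Hence
$$\mathrm{ex}(H)\ge|E(F)|-|V(F)|\ge r.$$
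By Lemma 1(2), this a.a.s. does not happen within $n^{3/5-\varepsilon}$ queries.

*Exponent $1-1/k$.* Glue $k$ paths with label sequences $S'S^jS'$, $1\le j\le k$, at their last state. Lemma 4 finds an image of this tree with all sources reachable from $\iota$. Query the common end $x$, which then has successors of every label. In any completion, $x$ satisfies either some $\chi_j$ or none. In both cases $\varphi_k$ holds.

Conversely, after at most $n^{1-1/k-\varepsilon}$ queries the view is a.a.s. $(k-1,N)$-sparse. For each queried $b$-state $x$ of $H$ there is an index $j(x)\in\{1,\dots,k\}$ such that no path of $H$ leads from a $b$-state through exactly $j(x)$ $a$-states to $x$. Otherwise the union of $k$ such paths would be a tree by (V2), and their starts would be $k$ distinct sources, contradicting (V2). Let $y(x)$ be the end of a private path from $x$. Tracing backwards shows that $x$ is the only $b$-state of $H$ that reaches $y(x)$ through $a$-states. In particular, the states $y(x)$ are distinct.

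Add a gadget $g_k\to\dots\to g_1\to g_0\to g_0$ in which only $g_0$ satisfies $a$. Send $y(x)$ to $g_{j(x)}$, and every other frontier state to $g_0$. Among reachable states, $\beta_j$ now holds exactly at those $y(x)$ with $j(x)=j$. So a reachable $b$-state $x$ satisfies $\chi_j$ exactly when it is queried and $j(x)=j$. Only queried states have two successors, so the first disjunct of $\varphi_k$ fails. The others fail by the choice of $j(x)$. ∎

## 6 The μ-calculus

**Theorem 4.** *Let $c>1/\varrho_{\min}$. Every μ-calculus formula $\varphi$ has an exponent $\kappa\in\mathcal X$, which does not depend on $c$ or the $p_a$. More precisely, $T_\varphi(n)=\tilde O(n^\kappa)$. For each $0<\varepsilon<\kappa$ there is a label $S$ such that, given $\ell(\iota)=S$, every sound checker a.a.s. makes more than $n^{\kappa-\varepsilon}$ queries.*

### 6.1 Saturated structures

For $\kappa\in\mathcal X\setminus\{1\}$, let $\kappa^+$ be the next element of $\mathcal X$, and let $k(\kappa)=\lfloor1/(1-\kappa)\rfloor$. Then
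$$1-\frac1{k(\kappa)}\le\kappa<\kappa^+\le1-\frac1{k(\kappa)+1}.\tag{2}$$
We define a pattern that can be found with $\tilde O(n^\kappa)$ queries. We then show that if this pattern does not settle a formula, neither do $n^{\kappa^+-\varepsilon}$ queries.

**Definition 4.** Fix integers $R,D\ge1$. A KS $M$ with initial state $\iota_M$ is *$\kappa$-saturated* if there are sets of states $U_0\subseteq\dots\subseteq U_{2D+1}$, with $\iota_M\in U_0$, that satisfy (S1) and, when $\kappa>0$, also (S2) and (S3).

- **(S1)** For $j\le2D$, every $u\in U_j$ has a successor of each label, and all its successors lie in $U_{j+1}$.
- **(S2)** Let $j<D$, and let $Q$ be a knot with at most $R$ states, at most $k(\kappa)$ sources, and words of length at most $R$. There is a homomorphism $g:Q\to M$ with image in $U_{j+1}$ such that every $u\in U_j$ has, for every source $s$, an $e_s^+$-path to $g(s)$ inside $U_{j+1}$.
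- **(S3)** For each $e\in\Sigma^+$ of length at most $R$ there is a *hub* $z_e\in U_0$ such that every $u\in U_j$ has an $e^+$-path to $z_e$ inside $U_{j+1}$. This is required only for $j=D$ if $\kappa=1/2$, and for all $j\le D$ if $\kappa>1/2$.

**Proposition 1.** *For all fixed $R,D$ there is a plan of $\tilde O(n^\kappa)$ queries after which every completion is $\kappa$-saturated.*

*Proof.* For $\kappa=0$, use breadth-first search to depth $2D+1$. Otherwise create the hubs by Lemma 3, with $h=n^{1/2}$ if $\kappa=1/2$ and $h=n^{1/5}$ if $\kappa>1/2$. Let $U_0$ consist of $\iota$ and the hubs.

Given $U_j$, query all its states. Where (S2) is required, treat each knot by merging $U_j$ along each $e_s$ into a state $u_s$ and applying Lemma 4. Where (S3) is required, merge $U_j$ along each $e$ and connect the result to $z_e$. Let $U_{j+1}$ consist of $U_j$, its successors, and the paths and knot images returned by the routines.

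Then $|U_{j+1}|=\tilde O(|U_j|)$, plus $O(h)$ when (S3) is used. If $\kappa=1/2$, all merged sets have size $\tilde O(1)$, and the later sets have size $\tilde O(\sqrt n)$. If $\kappa>1/2$, all sets have size $\tilde O(n^{1/5})$, so merging costs $\tilde O(n^{3/5})$. The knots cost $\tilde O(n^\kappa)$ by (2). ∎

**Proposition 2.** *Let $\psi$ be a μ-calculus formula. Let $R$ be large enough in terms of $\psi$ and $\kappa$, and $D$ large enough in terms of $\psi$ and $R$. Suppose that some $\kappa$-saturated KS $M$ with initial label $S$ satisfies $\psi$. Stop any checker after at most $n^{\kappa^+-\varepsilon}$ queries, where $\varepsilon>0$ is fixed. Given $\ell(\iota)=S$, a.a.s. some completion satisfies $\psi$.*

*Proof (sketch).* The joins of a sparse view lie in small, well-separated knots. We copy a proof of $M\models\psi$ onto these knots using (S2), connect them by pumping, and extend to the remaining states using (S1). By (S3) we can make every cycle pass through a state that imitates a hub. Each infinite path then corresponds to an infinite path of $M$. ∎

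### 6.2 Proving Theorem 4

For each $\kappa\in\mathcal X\setminus\{1\}$, choose $R$ and $D$ so that Proposition 2 applies to both $\varphi$ and $\neg\varphi$. Say that $\kappa$ *settles* $\varphi$ if any two $\kappa$-saturated KSs with the same initial label agree on $\varphi$. This notion does not involve $c$ or the $p_a$.

If $\kappa$ settles $\varphi$, Proposition 1 gives a sound checker of expected cost $\tilde O(n^\kappa)$. If it does not, take two $\kappa$-saturated KSs with the same initial label $S$ that disagree, and apply Proposition 2 to both. Given $\ell(\iota)=S$, any sound checker then a.a.s. needs more than $n^{\kappa^+-\varepsilon}$ queries. This event has probability $\varrho_S>0$, so $T_\varphi(n)=\Omega(n^{\kappa^+-\varepsilon})$.

The exponent of $\varphi$ is therefore the least $\kappa$ that settles it, or $1$ if there is none. ∎

## 7 Conclusion

For one initial state and $c>1/\varrho_{\min}$, the truth of a formula is easy to predict, but certifying it by successor queries can have any exponent in $\mathcal X$ and no other. CTL already exhibits every exponent of the μ-calculus, while LTL exhibits two.

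We have not treated smaller $c$, many initial states, predecessor queries, or checkers with bounded error. It would also be interesting to know how hard it is to determine the exponent of a given formula.

## References

1. M. Lopuhaä-Zwakenberg. Towards realistic large random models of labeled transition systems and their 0-1 laws. arXiv:2607.15029, 2026.
2. Y. Dong, M. Lopuhaä-Zwakenberg, M. Stoelinga. 0-1 laws for LTL and CTL over random transition systems. SPIN 2025.
3. J. Dreier, P. Kuinke, P. Rossmanith. First-order model-checking in random graphs and complex networks. ESA 2020.
4. R. Grosu, S. Smolka. Monte Carlo model checking. TACAS 2005.
5. G. Bruns, P. Godefroid. Generalized model checking: reasoning about partial state spaces. CONCUR 2000.
6. F. Hellweg, C. Sohler. Property testing in sparse directed graphs: strong connectivity and subgraph-freeness. ESA 2012.
7. P. Peng, Y. Wang. An optimal separation between two property testing models for bounded degree directed graphs. arXiv:2305.13089, 2023.
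8. X. Chen, T. Randolph, R. Servedio, T. Sun. A lower bound on cycle-finding in sparse digraphs. arXiv:1907.12106, 2019.
9. A. Czumaj, P. Peng, Y. Wang. Near-linear lower bounds for testing directed acyclicity. arXiv:2611.04901, 2026.
10. Y.-J. Chang, S. Pettie. A time hierarchy theorem for the LOCAL model. SIAM J. Comput. 48, 2019.
11. M. Dam. CTL\* and ECTL\* as fragments of the modal μ-calculus. Theoret. Comput. Sci. 126, 1994.
12. M. Vardi, P. Wolper. An automata-theoretic approach to automatic program verification. LICS 1986.
13. S. Janson, T. Łuczak, A. Ruciński. *Random Graphs.* Wiley, 2000.
14. D. Janin, I. Walukiewicz. Automata for the modal μ-calculus and related results. MFCS 1995.
15. E. A. Emerson, C. Jutla. Tree automata, mu-calculus and determinacy. FOCS 1991.
16. J. R. Büchi. On a decision method in restricted second order arithmetic. In *Logic, Methodology and Philosophy of Science*, 1962.

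## A Proofs

We work in $\mathbb D$, with $\iota$ and typical labels fixed, and assume that no state is queried twice. Whatever the past, each answer then contains each state independently with probability $p$.

### A.1 Proof of Lemma 1

*Part 1.* Property (V1) follows from (1) and the degree bound, because only $o(n)$ states are queried or seen.

For (V2), fix a connected digraph $F$ with $v$ states, $f\ge1$ transitions and $s$ sources. We claim that the expected number of copies of $F$ in $G$ is
$$O\big((q/n)^{\max(s,1)}\,n^vp^f\big).\tag{3}$$

Fix an order $y_1,y_2,\dots$ of the states of $F$ with positive out-degree. Let $F_i$ consist of the transitions leaving $y_1,\dots,y_i$ and their endpoints. Let $X_i$ count the copies of $F_i$ in which the images of $y_1,\dots,y_i$ are queried in this order, with $X_0=1$.

Suppose that passing to $F_i$ adds $d$ transitions, and $r$ states other than $y_i$. Condition on the history before a query. An existing copy of $F_{i-1}$ has, in expectation, at most $n^rp^d$ extensions that map $y_i$ to the queried state. If $y_i\in F_{i-1}$, at most one query of the run can extend this copy. Otherwise at most $q$ queries can. Thus $\mathbb EX_i\le n^rp^d\,\mathbb EX_{i-1}$, with an extra factor $q$ in the second case. The second case occurs for $i=1$ and for every source. Multiplying, and summing over the orders, gives (3).

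If $F$ is not a tree, then $f\ge v$ and (3) is $\tilde O(q/n)=o(1)$. If $F$ is a tree with $s\ge k+1$, then (3) is $\tilde O(n(q/n)^{k+1})=o(1)$.

Finally, let $F$ be a tree with one state required to map to $\iota$, and with a source other than that state. Starting the same count with that state already placed gives $O((q/n)n^{v-1}p^{v-1})=o(1)$. There are finitely many $F$ with at most $N$ states, so (V2) holds a.a.s.

*Part 2.* The excess is at most the number of ways to choose two queries and a state in both answers. So
$$\mathbb E\,\mathrm{ex}(G)\le q^2np^2=\tilde O(n^{1/5-2\varepsilon}).$$
By Markov's inequality, a.a.s. $\mathrm{ex}(G)\le n^{1/5-\varepsilon}$ throughout the run.

Suppose this bound holds just before $u$ is queried. The backward breadth-first tree from $u$ has at most $\mathrm{ex}(G)+1$ leaves. Hence $O(n^{2/5-\varepsilon})$ states, including $u$, reach $u$ within $n^{1/5}$ steps. The query completes a cycle of length at most $n^{1/5}$ only if its answer contains one of them. Summed over all queries, this has probability $O(qp\,n^{2/5-\varepsilon})=o(1)$. ∎

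### A.2 Proofs of Lemmas 2–4

Put $t=\lceil\log_2n\rceil+1$. As long as all queries are good, the child relation is a forest in which every queried state has at least two children of each label.

*Fresh paths.* Let $u$ be seen and let $w$ be a word with $|w|\ge t$. Some path in this forest from $u$, reading a possibly empty prefix of $w$, ends in an unqueried state. Otherwise the forest would have at least $2^{|w|}>n$ states. Continue from that state by querying and moving to children. With at most $|w|$ queries, we obtain a path from $u$ that reads $w$ and ends in an unqueried state. At most one previously seen state is queried.

*Shots.* Write $e^{t+1}=wS$ with $S\in\Sigma$. A *shot* from $u$ takes a fresh path reading $w$, queries its end, and picks a uniformly random successor with label $S$. It costs $O(\log n)$ queries and yields an $e^+$-path of length $O(\log n)$. For the analysis, if there is no such successor or the plan was abandoned earlier, let the result be a uniform element of $V_S$. By symmetry, each result is uniform on $V_S$ conditionally on the past.

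**Proof of Lemma 2.** Put a token on each given state, and proceed in rounds. In a round with $m'\ge2$ tokens, let $B=\lceil\sqrt{n/m'}\log n\rceil$. The tokens take turns, and each makes $2B$ shots. Some earlier tokens are *waiting*, and each of these holds $B$ distinct results of its own shots.

If the current token hits a state held by a waiting token, both move to that state. They become one token, which takes no further part in the round. Otherwise the current token keeps $B$ distinct results and waits. The held sets are therefore disjoint.

The probability of obtaining fewer than $B$ distinct results is at most $2^{2B}(B/|V_S|)^B=n^{-\omega(1)}$. If at least $m'/2$ tokens are waiting, the probability of missing all held states is at most
$$\big(1-m'B/(2n)\big)^{2B}\le\exp(-\log^2n).$$
Outside these failures, at most $\lceil m'/2\rceil$ tokens are waiting at the end. So at most $(3m'+1)/4\le7m'/8$ tokens remain.

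There are $O(\log n)$ rounds. Each costs $\tilde O(\sqrt{mn})$ queries and moves a token by $O(\log n)$ steps. One final shot ensures that all paths are nonempty. ∎

**Proof of Lemma 3.** Let $m=n/(qh)$, which is $1$ or $n^{1/5}$, and round $m$ and $h$ up. Build $m$ paths reading $e^h$, each by starting at a seen unqueried state and moving to children. Merge their ends along $e$ into a state $z_e$. This costs $O(mh)+\tilde O(\sqrt{mn})=\tilde O(q)$ queries.

The $mh$ states at which a copy of $e$ ends are distinct, and each has an $e^+$-path of length $O(h)$ to $z_e$. The probability that $\lceil q\log^2n\rceil$ shots from $u$ miss all of them is at most $\exp(-\log^2n)$. ∎

**Proof of Lemma 4.** Let $m=\lceil n^{1-1/k}\log^2n\rceil$ and $\nu=\lceil1/p\rceil$, so that $m\le\nu=o(n)$ for large $n$.

For each source $s$, take a fresh path from $u_s$ reading $e_s^t$. From its end grow a binary tree of children along repetitions of $e_s$. Stop after the first complete repetition that gives at least $m+k$ leaves. This costs $O(m)$ queries, at most one of them to a previously seen state. After treating all sources, we can thus choose disjoint sets $Y_s$ of $m$ unqueried leaves. For each other state $y$ of $Q$, choose a set $Y_y$ of $\nu$ unqueried states with label $\ell(y)$, keeping all sets disjoint.

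No transition leaving these sets has been exposed. For a subgraph $F\subseteq Q$, the expected number of copies that map each $y$ into $Y_y$ is
$$\mu_F=p^{|E(F)|}\prod_{y\in F}|Y_y|.$$
If $F$ is connected, then $\mu_F\ge\nu(m/\nu)^k\ge\log^2n$. Since $\mu_F$ is multiplicative over components, $\mu_F\ge\log^2n$ for every nonempty $F$.

Janson's inequality [13, Theorem 2.18] bounds the probability that there is no copy of $Q$ by $\exp(-\mu_Q^2/(2\bar\Delta))$. Here $\bar\Delta$ is the expected number of ordered pairs of copies, possibly equal, that share a transition. Grouping pairs by the induced subgraph $F$ on which they agree gives
$$\bar\Delta\le\sum_F\mu_Q^2/\mu_F\le2^{|Q|}\mu_Q^2/\log^2n.$$
So a copy exists except with probability $n^{-\omega(1)}$. Each of its states is reachable from one of its sources. Breadth-first search to depth $|Q|$ from the sets $Y_s$ therefore finds it with $\tilde O(m)$ queries. ∎

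### A.3 Proof of Proposition 2

#### Step 1: markings

The formula $\psi$ is equivalent to an alternating parity automaton [14,15]. This has a finite state set $\Theta$, an initial state $\theta_0$, and priorities. Its transition conditions $\tau(\theta,S)$ are positive Boolean combinations of atoms $\Diamond\theta'$ and $\Box\theta'$.

A *marking* of a KS assigns a set $W(v)\subseteq\Theta$ to each state and a relation $P(v,v')\subseteq W(v)\times W(v')$ to each transition. By positional determinacy of parity games [15], a KS satisfies $\psi$ exactly when it has a marking with the following properties.

1. $\theta_0\in W(\iota)$.
2. For every $v$ and $\theta\in W(v)$, the condition $\tau(\theta,\ell(v))$ is true. Here $\Diamond\theta'$ means that $(\theta,\theta')\in P(v,v')$ for some successor $v'$, and $\Box\theta'$ means that this holds for every successor.
3. Along every infinite path $v_0v_1\cdots$ from $\iota$, every sequence $\theta_0\theta_1\cdots$ with $(\theta_i,\theta_{i+1})\in P(v_i,v_{i+1})$ for all $i$ satisfies the parity condition.

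To establish $\psi$, it is enough to mark the reachable part.

The *mark* of a state $v$ is $(\ell(v),W(v))$. The mark of a transition consists of $P(v,v')$ and the marks of its two ends. Let $\Gamma$ be the finite set of possible transition marks. The *profile* $\pi(v)\subseteq\Gamma$ is the set of marks of the transitions leaving $v$. It determines the mark of $v$, and it determines whether property 2 holds at $v$.

Property 3 says that the mark sequences of all infinite paths from $\iota$ lie in a fixed ω-regular language. By [16], there is a morphism $\eta$ from $\Gamma^*$ to a finite monoid $\mathcal B$ such that membership of $w_1w_2\cdots$ in this language, for $w_i\in\Gamma^+$, depends only on $\eta(w_1),\eta(w_2),\dots$. After adjoining an identity, we may assume that only the empty word maps to $1$. The *value* of a finite path is the image of its mark sequence under $\eta$.

#### Step 2: constants and colours

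Call $e\in\Sigma^+$ *stable* if $e$ and $ee$ connect the same pairs of states in every nondeterministic automaton over $\Sigma$ with $2^{|\Gamma|}|\mathcal B|$ states. There is an $L$ such that every word of length $L$ has a stable factor. Indeed, classify pairs of positions by the relations that the factor between them induces in these finitely many automata, and take a monochromatic triangle by Ramsey's theorem.

Put $k=k(\kappa)$ and $\lambda=(k+1)^{2L}$. We require
$$R\ge2k(k+1)\lambda^{2k},\qquad D\ge2^{|\Gamma|+|\Sigma|^{R+1}|\mathcal B|}.$$
The structure $M$ does not depend on $n$. Fix a marking of $M$ with properties 1–3, and let $N=R+|\Gamma|+|M|$. We may assume $\varepsilon<1/5$. By (2) and Lemma 1, a.a.s. $H$ is $(k,N)$-sparse and, if $\kappa=1/2$, also satisfies Lemma 1(2). Fix such a view, with $n$ large and $\ell(\iota)=S$. The rest of the proof is deterministic.

Let $Z$ consist of $\iota_M$ and the hubs, so $|Z|\le|\Sigma|^{R+1}$. For $u\in M$, let $\mathrm{sig}(u)$ be the set of pairs $(z,m)\in Z\times\mathcal B$ such that $M$ has a path of value $m$ from $z$ to $u$. Empty paths are allowed.

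A *colour* is a pair $(\pi(u),\sigma)$ with $u\in M$ and $\sigma\subseteq\mathrm{sig}(u)$. We say that $u$ *carries* this colour, and we write $\mathrm{col}(u)=(\pi(u),\mathrm{sig}(u))$. There are at most $D$ colours. Let $C_i$ be the set of colours carried by states of $U_i$. These sets are nonempty and increasing, so there are indices $j<D$ and $D<j'\le2D$ with
$$C:=C_j=C_{j+1},\qquad C':=C_{j'}=C_{j'+1}.$$

For $m\in\mathcal B$, write $\sigma m=\{(z,m'm):(z,m')\in\sigma\}$. A *step* from $(\pi,\sigma)$ to $(\pi',\sigma')$ is a mark $\gamma\in\pi$ whose target mark is the one determined by $\pi'$, and for which $\sigma\eta(\gamma)\subseteq\sigma'$. It reads the label determined by $\pi'$. Each transition $u\to u'$ of $M$ gives a step from any colour carried by $u$ to $\mathrm{col}(u')$.

**Claim.** *Let $e$ be stable, and let $u_0\to\dots\to u_r$ be an $e^+$-path in $M$. From any colour $(\pi(u_0),\sigma)$ carried by $u_0$, there is a sequence of steps that reads exactly $e$ and ends in $\mathrm{col}(u_r)$. All its colours are carried by states of the path.*

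*Proof.* Let $m_i$ be the value of the first $i$ transitions. Consider the automaton on $2^\Gamma\times\mathcal B$ whose transitions are
$$(\pi(u_i),m_i)\xrightarrow{\ \ell(u_{i+1})\ }(\pi(u_{i+1}),m_{i+1}),\qquad 0\le i<r.$$
A positive power of $e$ connects $(\pi(u_0),1)$ to $(\pi(u_r),m_r)$, so $e$ does too. In this run on $e$, replace each $(\pi(u_i),m_i)$ by the colour $(\pi(u_i),\sigma m_i)$, which $u_i$ carries. Every transition becomes a step. Finally, enlarge the last colour to $\mathrm{col}(u_r)$. ∎

#### Step 3: decomposing the view

A *segment* is a path of $H$ on distinct states that reads a stable word of length at most $L$. We select knots and segments in $H$, together called *pieces*, with the following properties.

- **(D1)** The knots are disjoint, avoid $\iota$, and have at most $R$ states and at most $k$ sources. Every transition of $H$ into a join, or into a non-source state of a knot, belongs to a knot.
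- **(D2)** Each source $s$ of a knot is the end of one *entering* segment, which reads $e_s$. The other segments are *returning*. No state has outgoing transitions in two pieces, or incoming transitions in two pieces.
- **(D3)** Call $\iota$ and the ends of returning segments *anchors*. Every cycle contains an anchor.
- **(D4)** If $\kappa=1/2$, a transition that branches off a returning segment at an interior state leads to a state from which no piece is reachable.

By (V2), $\iota$ has in-degree 0 and all in-degrees are at most $k$. Since all of $H$ is reachable from $\iota$, every cycle contains a join. If $\kappa=0$ there are no joins, and no pieces are needed. So assume $\kappa>0$.

For a subgraph $Q$, let $Q^+$ be its union with all paths of length at most $2L$ that end in $Q$. Then $|Q^+|\le\lambda|Q|$. Start with the family of *stars*, each consisting of a join and all its incoming transitions. While two members $Q_1,Q_2$ have $Q_1^+\cap Q_2^+\ne\varnothing$, replace them by $Q_1^+\cup Q_2^+$.

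A member built from $i$ stars is connected and has excess at least $i$. By induction it has at most $i(k+1)\lambda^{i-1}$ states. The first member with $i\ge k$ would have $i<2k$, hence at most $R$ states, contradicting (V2). So the process ends with pairwise disjoint graphs $Q^+$ of at most $R$ states each. By (V2) they are trees with between 2 and $k$ sources, and so they avoid $\iota$.

By disjointness, every join in $Q^+$ has its star in $Q$. All other states of $Q^+$ have in-degree 1 in $H$. As $Q^+$ is a tree, it consists of $Q$ and disjoint *legs*, one path of length $2L$ into each source of $Q$. Choose an entering segment in the second half of each leg. The knot is $Q$ together with the parts of the legs after these segments.

If $\kappa>1/2$, also choose a returning segment in the first half of each leg. A cycle, followed backwards from a join in $Q$, must leave $Q$ through a source and traverse a whole leg. This gives (D3).

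If $\kappa=1/2$, let $H^*$ be the subgraph induced by the states that can reach a join. It contains every $Q^+$, and we may assume that it is nonempty. It is closed under predecessors, so
$$\sum_{v\in H^*}(\deg^+_{H^*}(v)-1)=\mathrm{ex}(H)-1.$$
Its states of out-degree 0 are joins, so there are at most $\mathrm{ex}(H)$ of them. Hence at most $2\,\mathrm{ex}(H)$ states have two or more successors in $H^*$.

Call a state of $H^*$ *plain* if it lies in no $Q^+$ and has exactly one successor in $H^*$. The plain states induce disjoint paths, and at most $(R+2)\,\mathrm{ex}(H)$ states of $H^*$ are not plain. Choose a returning segment on every maximal plain path with more than $L$ states.

By Lemma 1(2), every cycle has more than $n^{1/5}$ states, of which at most $(R+2)n^{1/5-\varepsilon}$ are not plain. So it contains $L+1$ consecutive plain states, and with them their whole maximal plain path. This gives (D3). A transition branching off a returning segment at an interior state leaves $H^*$, which gives (D4).

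In both cases, (D1) and (D2) hold by construction.

#### Step 4: colouring the view

We colour the states of $H$, respecting labels, and mark its transitions so that two conditions hold:

- every transition is a step;
- the marks leaving a queried state of colour $(\pi,\sigma)$ form exactly the set $\pi$.

Give $\iota$ the colour $\mathrm{col}(\iota_M)$. Give the end of each returning segment reading $e$ the colour $\mathrm{col}(z_e)$. For each knot, take $g$ from (S2) at index $j$. Give each of its states $y$ the colour $\mathrm{col}(g(y))$, and each of its transitions the mark of its image. These colours lie in $C$, and by (D1) and (D2) the assignments do not conflict.

Now process the states in order of distance from $\iota$. At a state $v$ of colour $\xi$, do two things.

First, suppose that a segment starts at $v$. We check below that $\xi\in C$, so some $u\in U_j$ carries $\xi$. By (S2) or (S3), there is a path from $u$ to the state of $M$ used to colour the end of the segment, reading a power of the segment's word. The Claim then colours and marks the segment. The new colours lie in $C_{j+1}=C$, except on returning segments when $\kappa=1/2$. There they lie in $C_{D+1}\subseteq C'$.

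Second, suppose that $v$ is queried. Choose $u$ carrying $\xi$, in $U_j$ if $\xi\in C$ and in $U_{j'}$ otherwise. Call a transition *free* if it lies in no piece. The free transitions from $v$ lead to uncoloured states of in-degree 1, at least $N-R\ge|\Gamma|$ of each label. By (S1), we can assign to each of them a transition $u\to u'$ with the same target label, in such a way that every mark in $\pi(u)$ is used. Copy that transition's mark, and colour the target $\mathrm{col}(u')$. The new colours lie in $C$ if $\xi\in C$, and in $C'$ otherwise.

A state that was not coloured at the outset has a unique incoming transition. It is coloured when its predecessor, or the start of its segment, is processed, and hence before its own turn. Colours outside $C$ arise only when $\kappa=1/2$, at interior states of returning segments and at states reached from them by free transitions. By (D2) and (D4), no segment starts at such a state. So the procedure is well defined, and both conditions hold.

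#### Step 5: the completion

By (V1), we can place a marked copy of $M$ on unqueried states outside $H$. For each frontier state $v$, choose $u_v\in M$ carrying its colour. Give $v$ the outgoing transitions and marks of $u_v$, leading into the copy. Give all other unqueried states a loop.

Property 1 holds because $\iota$ has the mark of $\iota_M$. Every reachable state has the profile of a state of $M$, so property 2 holds.

It remains to check property 3. Each anchor $x$ was coloured $\mathrm{col}(z(x))$ for some $z(x)\in Z$, with $z(\iota)=\iota_M$. We have $(z(x),1)\in\mathrm{sig}(z(x))$. Suppose that a path of value $m$ in $H$ leads from $x$ to a state whose colour is carried by $u$. Since all its transitions are steps, $(z(x),m)\in\mathrm{sig}(u)$. So $M$ has a path of the same value from $z(x)$ to $u$, and this path is empty only if the original one is.

Take an infinite path from $\iota$ in the completion. If it leaves $H$ at a frontier state $v$, replace the part up to $v$ by a path of the same value from $\iota_M$ to $u_v$. If it stays in $H$, it visits anchors infinitely often by (D3). In that case, cut it at the anchors, and replace each part from $x$ to $x'$ by a path of the same value from $z(x)$ to $z(x')$.

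Either way, we obtain an infinite path of $M$ from $\iota_M$ that factorizes with the same sequence of values. That path satisfies property 3, so by the choice of $\eta$ the original path does too. Hence the completion satisfies $\psi$. ∎
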